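# Stochastic gradient descent optimizes the ELBO of its original loss, up to the anisotropy of its noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient noise is non-isotropic, the steady-state of stochastic gradient descent (SGD) is in general not the Gibbs posterior of its loss. We ask how far apart the two can be if only the eigenvalues of the noise covariance are known. For convex losses in $d$ dimensions we find the exact answer. The worst-case KL-divergence, at the best temperature, is $d$ times the logarithm of the ratio of the arithmetic and geometric means of the eigenvalues. The bound does not involve the curvature of the loss or a mixing time, and the noise may depend arbitrarily on the weights. It characterizes convexity, and it is unchanged by momentum in continuous time. It also holds, with an explicit correction, for discrete-time SGD with its actual mini-batch noise, after a small smoothing of the iterate. For non-convex losses we prove that the steady-state is an approximate fixed point of a Wasserstein proximal step. For noise of low rank we prove that SGD matches the evidence of empirical Bayes, up to a gap that involves only the non-zero eigenvalues.

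**Keywords:** stochastic gradient descent, variational inference, gradient noise, Fokker-Planck equation, optimal transport, momentum, empirical Bayes

## 1 Introduction

We begin with the question and its answer. Chaudhari and Soatto (2018) describe the steady-state $\rho^{\rm ss}$ of SGD as the minimizer of a free energy in which the loss $f$ is replaced by an implicit potential $\Phi$. They trace the difference between $\Phi$ and $f$ to the diffusion matrix $D$, and they measure its eigenspectrum. But the evidence lower bound (ELBO) that one cares about contains $f$. *Given only the eigenspectrum of $D$, how badly can SGD optimize the ELBO of the original loss?* The shortfall is the KL-divergence to the Gibbs posterior $\pi_T\propto e^{-f/T}$. For a constant $D\succ0$ with eigenvalues $\lambda_1,\dots,\lambda_d$, we prove that

$$
\sup_{f\ \text{convex}}\ \inf_{T>0}\ \mathrm{KL}(\rho^{\rm ss}\,\|\,\pi_T)\;=\;d\,\log\frac{\frac1d\sum_i\lambda_i}{\big(\prod_i\lambda_i\big)^{1/d}} .
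$$

The upper bound holds for weight-dependent $D(x)$ as well, with both means also averaged over the steady-state. There is in general no formula for $\rho^{\rm ss}$, and the proof does not need one. It tests the Fokker-Planck equation against the optimal transport map from $\rho^{\rm ss}$ to the posterior.

Our second result removes the diffusion approximation. For mini-batch SGD with any learning rate $\eta$, at steady-state or after finitely many steps, the same bound holds with a correction of order $\sqrt\eta$ per weight. No Gaussian noise is injected during training, and the mini-batch noise is not assumed to be Gaussian. We also show that continuous-time SGD with momentum has exactly the same worst-case gap, for every value of the friction.

Finally, we treat two features of deep networks, non-convexity and low-rank noise. Without convexity the bound above fails, and we prove a local version that survives. With noise of rank $r$, we compare SGD with a method that integrates over $r$ weights and optimizes the others.

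## 2 Background on SGD and its steady-state

Let $f=\frac1N\sum_{k=1}^N f_k$ be the loss, with weights $x\in\mathbb R^d$. SGD performs the updates $x_{k+1}=x_k-\eta\,g_k$, where $g_k$ is the gradient at $x_k$ averaged over a mini-batch of size $b$, sampled with replacement.

**Definition 1 (Diffusion matrix).** The mini-batch gradient at $x$ has mean $\nabla f(x)$ and covariance $D(x)/b$, where
$$D(x)=\frac1N\sum_k\nabla f_k(x)\nabla f_k(x)^\top-\nabla f(x)\nabla f(x)^\top .$$
We put $\beta^{-1}=\eta/(2b)$ and $A(x)=\beta^{-1}D(x)$. Continuous-time SGD is the Itô equation
$$dx=-\nabla f(x)\,dt+\sqrt{2A(x)}\,dW. \tag{1}$$

In continuous time we allow $A$ to be any measurable field of positive semi-definite matrices.

**Assumption 2 (Loss).** The loss is $C^2$ and $-mI\preceq\nabla^2f\preceq LI$ for some $m\ge0$ and $L<\infty$. By a *convex loss* we mean one with $m=0$ and $f(x)\to\infty$ as $|x|\to\infty$.

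Let $\mathcal P_2$ be the set of probability distributions with finite second moment and $W_2$ the Wasserstein distance. We write $H$ for the differential entropy, which is $-\infty$ if there is no density, and $A:B=\operatorname{tr}(AB)$.

**Definition 3 (Steady-state).** A steady-state of (1) is any $\rho^{\rm ss}\in\mathcal P_2$ with $\mathbb E_{\rho^{\rm ss}}\operatorname{tr}A<\infty$ such that
$$\mathbb E_{\rho^{\rm ss}}\big[A:\nabla^2\varphi-\nabla f\cdot\nabla\varphi\big]=0\qquad\text{for all }\varphi\in C_c^\infty. \tag{2}$$

We do not assume that it is unique or has a density. We also do not use the divergence-free force of Chaudhari and Soatto (2018, Assumption 4).

The free energy of the original loss at temperature $T$ is
$$F_T(\nu)=\mathbb E_\nu f-T\,H(\nu)=T\,\mathrm{KL}(\nu\,\|\,\pi_T)-T\log Z_T,\qquad \pi_T=Z_T^{-1}e^{-f/T}.$$
Thus $-F_T/T$ is the ELBO under a flat prior, and any other prior can be absorbed in $f$. Whenever $\pi_T$ appears we assume that it exists and lies in $\mathcal P_2$. This is automatic for convex losses.

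**Definition 4 (Temperature and anisotropy).** For a $d\times d$ matrix $B\succeq0$, let
$$\delta(B)=\operatorname{tr}B-d-\log\det B\in[0,\infty].$$
This is Stein's loss, and it vanishes only at $B=I$. The temperature and the anisotropy of a steady-state are
$$\bar T=\frac1d\,\mathbb E_{\rho^{\rm ss}}\operatorname{tr}A,\qquad \Delta=d\log\bar T-\mathbb E_{\rho^{\rm ss}}\log\det A .$$
The function $T\mapsto\mathbb E_{\rho^{\rm ss}}\,\delta(A/T)$ is smallest at $T=\bar T$, where it equals $\Delta$. For constant $D$, the number $\Delta$ is the right-hand side of the formula in Section 1.

## 3 SGD approximately minimizes the free energy of the original loss

The main inequality compares the steady-state with an arbitrary competitor.

**Theorem 5 (Variational inequality for the steady-state).** *For every steady-state of (1), every $T>0$ and every $\nu\in\mathcal P_2$,*
$$F_T(\rho^{\rm ss})\le F_T(\nu)+\frac m2\,W_2^2(\rho^{\rm ss},\nu)+T\;\mathbb E_{\rho^{\rm ss}}\,\delta(A/T). \tag{3}$$

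The proof is in Appendix B.1. Taking $\nu=\pi_T$ gives the following.

**Corollary 6 (Convex losses).** *For a convex loss,*
$$\mathrm{KL}(\rho^{\rm ss}\,\|\,\pi_T)\le\mathbb E_{\rho^{\rm ss}}\,\delta(A/T),\qquad\text{and in particular}\qquad \mathrm{KL}(\rho^{\rm ss}\,\|\,\pi_{\bar T})\le\Delta. \tag{4}$$

For example, if all eigenvalues of $D(x)$ stay in an interval $[\lambda,\kappa\lambda]$, the gap is at most $\log\kappa$ per weight, however flat or ill-conditioned the loss is. The next result, proved in Appendix B.2, shows that nothing more can be deduced from the spectrum.

**Theorem 7 (The exact range of the gap).** *Let $A$ be constant.*

*(i) If $A\succ0$, the supremum of $\mathrm{KL}(\rho^{\rm ss}\|\pi_T)$ over convex losses is $\delta(A/T)$ for every $T$. The supremum of $\inf_T\mathrm{KL}(\rho^{\rm ss}\|\pi_T)$ is $\Delta$.*

*(ii) If $A\neq0$, even of rank one, the infimum of $\mathrm{KL}(\rho^{\rm ss}\|\pi_{\bar T})$ over convex losses is $0$.*

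**Remark 8 (Quadratic losses see half of the gap).** For $f=\frac12x^\top Bx$ and constant $A\succ0$, the steady-state is Gaussian. Its covariance $\Sigma$ is such that $B\Sigma$ has symmetric part $A$. The inequality of Ostrowski and Taussky (1951) gives $\det(B\Sigma)\ge\det A$, so $\mathrm{KL}(\rho^{\rm ss}\|\pi_T)\le\frac12\delta(A/T)$. Equality holds when $A$ and $B$ commute. The linearized theory therefore underestimates the worst case by exactly a factor of two.

### 3.1 Non-convex losses

For $m>0$, inequality (3) says that
$$F_{\bar T}(\rho^{\rm ss})-\inf_\nu\Big\{F_{\bar T}(\nu)+\frac m2W_2^2(\rho^{\rm ss},\nu)\Big\}\le\bar T\Delta .$$
The infimum is one step, of length $1/m$, of the scheme of Jordan, Kinderlehrer and Otto (1998). So the steady-state is an approximate fixed point of this scheme, whatever the barriers in the landscape. A functional inequality turns this local statement into a global one.

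**Corollary 9 (Log-Sobolev posteriors).** *Suppose that for some $\alpha>0$ and all $\nu$,*
$$\mathrm{KL}(\nu\,\|\,\pi_T)\le\frac T{2\alpha}\,\mathbb E_\nu\Big|\nabla\log\frac{\nu}{\pi_T}\Big|^2. \tag{5}$$
*Then $\mathrm{KL}(\rho^{\rm ss}\|\pi_T)\le(1+m/\alpha)\,\mathbb E_{\rho^{\rm ss}}\delta(A/T)$.*

Some loss in the constant is unavoidable as soon as $f$ is not convex.

**Theorem 10 (The bound characterizes convexity).** *Fix $T>0$ and a loss with $\liminf_{|x|\to\infty}x\cdot\nabla f/|x|>0$. Let $C(f)\in[0,\infty]$ be the best constant in*
$$\mathrm{KL}(\rho^{\rm ss}\|\pi_T)\le C(f)\,\mathbb E_{\rho^{\rm ss}}\delta(A/T)$$
*over all smooth fields $A\succ0$ and their steady-states. Then $C(f)=1$ if $f$ is convex, and $C(f)>1$ otherwise.*

These two results are proved in Appendices B.3 and B.4. In particular, for weight-dependent noise the constant in (4) is optimal for each individual convex loss.

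### 3.2 Practical implications

**Remark 11 (The implicit potential is close to the loss).** Put $\Phi=-\beta^{-1}\log\rho^{\rm ss}$. The mean of the negative part of $\log(\rho^{\rm ss}/\pi_{\bar T})$ is at most the total variation distance between the two distributions. For a convex loss, (4) and Pinsker's inequality then give
$$\mathbb E_{\rho^{\rm ss}}\big|\,\beta\Phi-f/\bar T-\log Z_{\bar T}\big|\le\Delta+\sqrt{2\Delta}.$$
The temperature that appears here is $\eta/(2b)$ times the mean eigenvalue of $D$. Chaudhari and Soatto (2018, Remark 15) propose, on empirical grounds, to hold this product fixed. For constant noise, Theorem 7 shows that it is the minimax choice of temperature.

**Remark 12 (Minimax learning rates and preconditioners).** Let $D\succ0$ be constant. A preconditioner $P\succ0$ replaces $\nabla f$ by $P\nabla f$ and $A$ by $PAP$. In the variable $P^{-1/2}x$ this is (1) with the matrix $P^{1/2}AP^{1/2}$. The worst-case gap over convex losses is therefore $\delta(P^{1/2}AP^{1/2}/T)$.

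For the Bayesian posterior, $T=1/N$. Without preconditioning, the best learning rate is $\eta=2bd/(N\operatorname{tr}D)$. The best diagonal preconditioner is $P_{ii}=T/A_{ii}$, and it leaves a gap equal to minus the log-determinant of the correlation matrix of the gradients. Mandt et al. (2017) derived these two rules for quadratic losses. We see that they are minimax over all convex losses.

## 4 The same gap holds in discrete time and with momentum

### 4.1 Mini-batch SGD

We now consider the updates $x_{k+1}=x_k-\eta g_k$ themselves. Let $\mu$ be one of the following:

- the law of $x_\tau$, where $x_0\sim\mu_0\in\mathcal P_2$ and $\tau\in\{0,1,\dots\}$ is an independent geometric time with mean $n>0$;
- a stationary distribution of the chain, in which case we set $n=\infty$.

Let $x\sim\mu$ and let $g$ be a mini-batch gradient at $x$. We assume that $\mu\in\mathcal P_2$ and $\mathbb E|g|^2<\infty$. Put
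$$S(x)=\mathbb E[gg^\top\mid x]=D(x)/b+\nabla f(x)\nabla f(x)^\top,$$
and define
$$T=\frac{\eta\,\mathbb E|g|^2}{2d},\qquad \Delta_\eta=d\log T-\mathbb E\log\det\Big(\frac\eta2S\Big),\qquad K=\frac{\mathbb E\big[|g|^2\;g^\top S^{-1}g\big]}{d\;\mathbb E|g|^2}. \tag{6}$$
The number $K$ is a kurtosis. It equals $1+2/d$ for centered Gaussian gradients, and it is at most $G^2/\mathbb E|g|^2$ if $|g|\le G$.

The law $\mu$ need not have a density; it is atomic if $x_0$ is deterministic. We therefore smooth it once, at the end of training. Let $\mu^s$ be the law of $x+sZ$, where $Z$ is a standard Gaussian vector.

**Theorem 13 (Discrete-time SGD).** *Suppose that $\Delta_\eta$ and $K$ are finite. Choose $\Lambda>0$ with $\operatorname{tr}\nabla^2f+2md\le\Lambda$ everywhere, and put $s^2=dT\sqrt{\eta K/(3\Lambda)}$. Then for every $\nu\in\mathcal P_2$,*
$$F_T(\mu^s)\le F_T(\nu)+m\,W_2^2(\mu^s,\nu)+\frac{W_2^2(\mu_0^s,\nu)-W_2^2(\mu^s,\nu)}{2\eta n}+T\Big(\Delta_\eta+d\sqrt{\eta\Lambda K/3}\Big), \tag{7}$$
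*where the fraction is absent if $n=\infty$. In particular, for a convex loss,*
$$\mathrm{KL}(\mu^s\,\|\,\pi_T)\le\Delta_\eta+d\sqrt{\eta\Lambda K/3}+\frac{W_2^2(\mu_0^s,\pi_T)}{2\eta Tn}. \tag{8}$$
*If $n=\infty$ and (5) holds, then $\mathrm{KL}(\mu^s\|\pi_T)\le(1+2m/\alpha)\big(\Delta_\eta+d\sqrt{\eta\Lambda K/3}\big)$.*

See Appendix B.5 for the proof. For a convex loss, $\Lambda$ is just an upper bound on the trace of the Hessian. No strong convexity, third derivative or continuity of $D(x)$ is needed.

**Remark 14 (Comparison with continuous time).** Suppose that $\mu$ is stationary and $\eta L<2$. Taking expectations in
$$f(x-\eta g)\le f(x)-\eta\, g\cdot\nabla f(x)+\tfrac12\eta^2L|g|^2$$
gives $\mathbb E|\nabla f|^2\le\frac12\eta L\,\mathbb E|g|^2$. We also have $\frac\eta2S\succeq A$. Hence, with $\bar T$ and $\Delta$ computed under $\mu$,
$$\bar T\le T\le\frac{\bar T}{1-\eta L/2},\qquad\Delta_\eta\le\Delta-d\log(1-\eta L/2).$$

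The leading term in (8) cannot be improved, as we show in Appendix B.6.

**Lemma 15 (Sharpness in discrete time).** *Fix a constant $D\succ0$, a number $\varepsilon'>0$ and $b=1$. There are convex per-example losses, depending on $\eta$ and with diffusion matrix $D$, and stationary distributions $\mu$, such that as $\eta\to0$,*
$$\Delta_\eta\to\Delta,\qquad\eta\Lambda K\to0,\qquad\liminf\mathrm{KL}(\mu^s\|\pi_T)\ge\Delta-\varepsilon' .$$

### 4.2 Momentum

The continuous-time model of SGD with momentum is
$$dx=p\,dt,\qquad dp=-\nabla f(x)\,dt-\gamma p\,dt+\sqrt{2\gamma A(x)}\,dW, \tag{9}$$
with friction $\gamma>0$. For a momentum coefficient $\theta$, the factor $\beta^{-1}$ in $A$ becomes $\eta/(2b(1-\theta))$. Steady-states are defined as in Definition 3, with the generator of (9).

**Theorem 16 (Momentum does not change the gap).** *Let $A\succ0$ be continuous. Let $\varrho(x,p)$ be a steady-state of (9) with a $C^2$ density, and let $\rho^{\rm ss}$ be its $x$-marginal. Then (3), (4) and Corollary 9 hold for $\rho^{\rm ss}$, for every $\gamma$. For a convex loss we also have*
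$$\mathrm{KL}\big(\varrho\,\|\,\pi_T\otimes\mathcal N(0,TI)\big)\le\tfrac32\,\mathbb E_{\rho^{\rm ss}}\delta(A/T). \tag{10}$$
*For every constant $A$, both (4) and (10) are sharp over convex losses.*

If $f$ and $A$ are smooth, the density is smooth by Hörmander's theorem. The proof in Appendix B.7 has two steps. The weights form a steady-state of (1) with $A$ replaced by the kinetic temperature $\Theta(x)=\mathbb E[pp^\top\mid x]$. An entropy balance then shows that $\Theta$ is, on average, no more anisotropic than $A$.

## 5 SGD with low-rank noise matches empirical Bayes

If $D$ is singular then $\Delta=\infty$. This is not an artifact, because the steady-state may then lie in a subspace. Chaudhari and Soatto (2018) report ranks of about $1\%$ of $d$ for deep networks, so we need a statement that counts entropy only where there is noise.

Fix an orthogonal splitting $x=(v,y)\in\mathbb R^r\times\mathbb R^{d-r}$. A subscript $v$ denotes the corresponding component, block or marginal. Define
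$$F_T^V(\nu)=\mathbb E_\nu f-T\,H(\nu_v),\qquad T_V=\frac1r\,\mathbb E_{\rho^{\rm ss}}\operatorname{tr}A,\qquad\Delta_V=r\log T_V-\mathbb E_{\rho^{\rm ss}}\log\det A_{vv}.$$
Suppose that $D$ is constant and $v$ spans its range. Then $\Delta_V$ is $r$ times the log-ratio of the arithmetic and geometric means of the *non-zero* eigenvalues. The theorem itself allows any splitting and any $D(x)$.

**Theorem 17 (Low-rank noise).** *Let $\nu\in\mathcal P_2$ be concentrated on a slice $\{y=y_0\}$.*

*(i) For every steady-state of (1) and every $T>0$,*
$$F_T^V(\rho^{\rm ss})\le F^V_T(\nu)+\frac m2W_2^2(\rho^{\rm ss},\nu)+T\,\mathbb E_{\rho^{\rm ss}}\big[\operatorname{tr}A/T-r-\log\det(A_{vv}/T)\big]. \tag{11}$$
*At $T=T_V$ the last term is $T\Delta_V$.*

*(ii) Inequality (7) holds with $F_T^V$ in place of $F_T$ and $r$ in place of $d$. Here only $v$ is smoothed, $\Lambda\ge\operatorname{tr}\nabla_v^2f+2mr$, $s^2=rT\sqrt{\eta K/(3\Lambda)}$, and (6) is replaced by*
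$$T=\frac{\eta\,\mathbb E|g|^2}{2r},\qquad\Delta_\eta=r\log T-\mathbb E\log\det\Big(\frac\eta2S_{vv}\Big),\qquad K=\frac{\mathbb E\big[|g_v|^2\,g_v^\top S_{vv}^{-1}g_v\big]}{r\,\mathbb E|g|^2}.$$

Theorems 5 and 13 are the case $r=d$, and the appendix proves them together with this theorem.

**Corollary 18 (Empirical Bayes).** *For a convex loss and $T=T_V$,*
$$-\frac1T\,F_T^V(\rho^{\rm ss})\ \ge\ \sup_y\ \log\int e^{-f(v,y)/T}\,dv\ -\ \Delta_V. \tag{12}$$
*This is sharp for every constant $A$ whose range is the $v$-subspace. If moreover $\nabla^2f\succeq\lambda I$ with $\lambda>0$, and $\pi^{\rm prof}(v)\propto\exp(-\min_yf(v,y)/T)$ is the profile posterior, then*
$$\mathrm{KL}(\rho_v^{\rm ss}\,\|\,\pi^{\rm prof})\le\Delta_V+\frac r2\log\frac L\lambda. \tag{13}$$

The supremum in (12) is the optimal log-evidence when $v$ is integrated out and $y$ is fitted as a point estimate. SGD reaches this value up to $\Delta_V$, without being told which weights are which. It can also exceed it, because its $y$ may depend on $v$. The ambient dimension $d$ does not appear in (12) or (13). The proof is in Appendix B.8.

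## 6 Related work

**SGD as approximate inference.** The closest work is Mandt et al. (2017). They minimize the same KL-divergence over learning rates and preconditioners, for a quadratic loss with constant Gaussian noise in continuous time. Chaudhari and Soatto (2018) allow general losses, and recover the free energy of $f$ when $D$ is a constant multiple of the identity. Theorem 5 bounds the error in that statement for every $D(x)$. Dieuleveut et al. (2020) expand the moments of the discrete steady-state under strong convexity, and Zhang et al. (2026) obtain scaling limits at flat minima. To our knowledge, (8) is the first non-asymptotic KL bound for plain mini-batch SGD that covers general smooth convex losses.

**Langevin algorithms.** Durmus et al. (2019) analyze Langevin Monte Carlo on convex potentials with an inequality of the same form as (7), and we borrow this viewpoint. Their entropy comes from isotropic Gaussian noise injected at each step. The same noise is present in the recent bias bounds of Paulin and Whalley (2026), which assume strong convexity. In Theorem 13 the training dynamics contain only mini-batch noise.

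**Stability of invariant measures.** For $f=|x|^2/2$, equation (2) is a Stein identity with kernel $A$. Ledoux et al. (2015) bound the relative entropy in terms of the Stein discrepancy together with the Fisher information. Bogachev et al. (2018) compare stationary distributions using Sobolev norms of the coefficients. Fathi and Mikulincer (2020) bound transport distances, assuming regular coefficients and exponential convergence to equilibrium. Inequality (4) needs none of these quantities, and it is sharp. Its special case $A=cI$, expanded around $c=T$, is the known bound $\operatorname{var}_{\pi_T}(f/T)\le d$ for log-concave distributions; see Fradelizi et al. (2016).

**Optimal transport.** We use the Jacobian equation of McCann (1997) in the manner of Cordero-Erausquin (2002). Serre (2018) pairs a positive matrix field with a transport potential to control its determinant. Lemma A2 is a form of the Ball–Barthe determinant inequality (Barthe, 1998). The path used for Corollary 9 is that of Otto and Villani (2000).

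## 7 Discussion

For convex losses, the eigenspectrum of the noise determines exactly how much of the ELBO can be lost by running SGD out of equilibrium. The gap is typically proportional to $d$, as it is for mean-field variational inference. Our results control the ELBO per weight, and they imply closeness in total variation only when the noise is nearly isotropic.

We have not determined whether the order $\sqrt\eta$ in (8) is optimal. We do not bound the reverse KL-divergence, and we treat momentum only in continuous time. For deep networks the relevant statement is Theorem 17, which is local because $m>0$ and which uses a fixed subspace. A version that follows the range of $D(x)$ as it turns with the weights is the natural next step.

## Appendix A. A test function from optimal transport

We use the splitting $x=(v,y)$ of Section 5. When $r=d$, the variable $y$ is absent. Let $Z$ be an independent standard Gaussian in $\mathbb R^r$ and $\mathcal N_s$ the density of $sZ$. For $x\sim\mu$, let $\mu^s$ be the law of $(v+sZ,y)$.

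The competitor $\nu$ is concentrated on $\{y=y_0\}$. We may assume that $H(\nu_v)$ is finite, since otherwise there is nothing to prove. We may also assume that $\nu$ has compact support. Indeed, its normalized restrictions to large balls converge to it in $W_2$, in entropy and in the mean of $f$.

We need two classical facts. Let $\sigma,\sigma'\in\mathcal P_2(\mathbb R^r)$ have densities.

- There is a convex function $u$ such that $\nabla u$ is an optimal transport map from $\sigma$ to $\sigma'$ (Brenier, 1991).
- Let $M$ be the absolutely continuous part of the distributional Hessian of $u$, which is a positive semi-definite matrix-valued measure. Then $\sigma=\sigma'(\nabla u)\det M$ holds $\sigma$-almost everywhere (McCann, 1997, Theorem 4.4).

Given $\mu\in\mathcal P_2$ and $s>0$, apply these with $\sigma=\mu_v^s$ and $\sigma'=\nu_v$, and define
$$U(v)=\mathbb E\,u(v+sZ),\qquad\psi(x)=\tfrac12|v|^2-U(v)+\tfrac12|y-y_0|^2 .$$

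**Lemma A1.** *Let $x\sim\mu$.*

*(a) The function $\psi$ is smooth with bounded Hessian, and $\nabla^2U(v)\succeq\int M(v')\,\mathcal N_s(v'-v)\,dv'$ for every $v$.*

*(b) We have $M\succ0$ almost everywhere, $\log\det M(v+sZ)$ is integrable, and*
$$\mathbb E\log\det M(v+sZ)=H(\nu_v)-H(\mu_v^s).$$

*(c) We have*
$$\mathbb E[\nabla f\cdot\nabla\psi]\ge\mathbb E_\mu f-\mathbb E_\nu f-\frac m2\big(W_2(\mu^s,\nu)+s\sqrt r\big)^2 .$$

*(d) For every $\mu_0\in\mathcal P_2$,*
$$\mathbb E_\mu\psi-\mathbb E_{\mu_0}\psi\ge\tfrac12W_2^2(\mu^s,\nu)-\tfrac12W_2^2(\mu_0^s,\nu).$$

*Proof.* (a) The density $\mu_v^s$ is positive everywhere and $\nu_v$ has compact support. So $u$ is finite and Lipschitz, and $U=u*\mathcal N_s$ is smooth with bounded Hessian. The inequality follows by dropping the singular part of the Hessian of $u$.

(b) The density $\mu_v^s$ is bounded and has a finite second moment, so its entropy is finite. Take logarithms in the Jacobian equation and integrate.

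(c) Put $w=(\nabla u(v+sZ),y_0)$, which has law $\nu$. For any $\mu'\in\mathcal P_2$,
$$W_2^2(\mu',\nu)=W_2^2(\mu'_v,\nu_v)+\mathbb E_{\mu'}|y-y_0|^2. \tag{A1}$$
Thus $w$ is optimally coupled to $(v+sZ,y)$, and the triangle inequality gives $(\mathbb E|x-w|^2)^{1/2}\le W_2(\mu^s,\nu)+s\sqrt r$. Now $\nabla\psi(x)=\mathbb E[x-w\mid x]$, and Assumption 2 gives
$$\nabla f(x)\cdot(x-w)\ge f(x)-f(w)-\tfrac m2|x-w|^2 .$$
Take expectations.

(d) Let $u^*$ be the Legendre transform of $u$. For all $v,v'$,
$$\big(\tfrac12|v|^2-u(v)\big)+\big(\tfrac12|v'|^2-u^*(v')\big)\le\tfrac12|v-v'|^2,$$
with equality at $v'=\nabla u(v)$. Integrate the inequality against an optimal coupling of $(\mu_0^s)_v$ and $\nu_v$, and the equality against $\mu_v^s$. Subtract the two and use (A1). The constant $s^2r/2$ produced by smoothing $\frac12|v|^2$ cancels. ∎

**Lemma A2.** *Let $g$ be a random vector in $\mathbb R^r$ with $S=\mathbb E\,gg^\top\succ0$, and put $q=g^\top S^{-1}g$. Let $\ell$ be a real random variable with $q\ell$ integrable. For every $M\succ0$,*
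$$\mathbb E\big[g^\top Mg\;e^{\ell}\big]\ge r+\log\det(SM)+\mathbb E[q\ell].$$
*In particular, $S:M\ge r+\log\det(SM)$ for all $S,M\succ0$.*

*Proof.* Put $B=S^{1/2}MS^{1/2}$. On the event $g\ne0$, let $\omega=S^{-1/2}g/\sqrt q$, which is a unit vector. By $e^a\ge1+a$ and the concavity of the logarithm,
$$g^\top Mg\,e^\ell=q\,\exp\big(\ell+\log\omega^\top B\omega\big)\ge q\,\big(1+\ell+\omega^\top(\log B)\,\omega\big).$$
Both sides vanish when $g=0$. Now take expectations, using $\mathbb E[q\,\omega\omega^\top]=I$ and $\mathbb Eq=r$. ∎

## Appendix B. Proofs

### B.1 Theorems 5 and 17(i)

We may assume that the last term of (11) is finite. Then $A_{vv}\succ0$ almost surely and $\log\det A_{vv}$ is integrable. Write $\rho=\rho^{\rm ss}$ and take $\psi$ from Lemma A1 with $\mu=\rho$.

Equation (2) holds for $\psi$. To see this, apply it to $\chi(x/R)\,\psi(x)$, where $\chi$ is a smooth cutoff equal to one near the origin. The integrands are bounded by $C(1+|x|^2+\operatorname{tr}A)$ uniformly in $R\ge1$, so we can let $R\to\infty$. Hence
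$$\mathbb E[\nabla f\cdot\nabla\psi]=\mathbb E\operatorname{tr}A-\mathbb E\big[A_{vv}:\nabla^2U\big].$$
By Lemma A1(a), Lemma A2 and Lemma A1(b), in this order,
$$\mathbb E\big[A_{vv}:\nabla^2U\big]\ge\mathbb E\big[A_{vv}:M(v+sZ)\big]\ge T\Big(r+\mathbb E\log\det(A_{vv}/T)+H(\nu_v)-H(\rho_v^s)\Big).$$
Combining these with Lemma A1(c) gives
$$\mathbb E_\rho f-TH(\rho_v^s)\le F_T^V(\nu)+\frac m2\big(W_2(\rho^s,\nu)+s\sqrt r\big)^2+T\,\mathbb E\big[\operatorname{tr}A/T-r-\log\det(A_{vv}/T)\big].$$

Let $s\to0$. Then $\rho^s\to\rho$ in $W_2$. The KL-divergence to a standard Gaussian is lower semi-continuous and second moments converge, so $\limsup H(\rho_v^s)\le H(\rho_v)$. This proves (11), and (3) is the case $r=d$. ∎

### B.2 Theorem 7

(i) The upper bounds are Corollary 6. Work in an eigenbasis of $A$, with eigenvalues $a_i$, and take
$$f^\varepsilon(x)=\sum_i\sqrt{\varepsilon^2+x_i^2}. \tag{A2}$$
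The coordinates are independent, and the steady-state is the product of the densities proportional to $\exp(-\sqrt{\varepsilon^2+x_i^2}/a_i)$. As $\varepsilon\to0$, dominated convergence reduces the KL-divergence to one between Laplace distributions with scales $a_i$ and $T$:
$$\mathrm{KL}(\rho^{\rm ss}\|\pi_T)\to\sum_i\Big(\frac{a_i}T-1-\log\frac{a_i}T\Big)=\delta(A/T).$$
The left side is a convex function of $1/T$, and the limit has a unique minimizer in $(0,\infty)$. So the infima over $T$ converge to $\Delta$.

This example comes from a dataset. Take the $2d$ losses $f^\varepsilon(x)\pm\sqrt{d\lambda_i}\,x_i$, where the $\lambda_i$ are the eigenvalues of $D$.

(ii) Every real symmetric matrix has constant diagonal in some orthonormal basis. Choose such a basis, so that $A_{ii}=\bar T$. Let $f=\frac12\sum_ih_ix_i^2$ with $h_i=\kappa^i$. The steady-state is the centered Gaussian with covariance $\Sigma_{ij}=2A_{ij}/(h_i+h_j)$. As $\kappa\to\infty$, the matrix with entries $\sqrt{h_ih_j}\,\Sigma_{ij}$ tends to $\bar TI$. Hence $\mathrm{KL}(\rho^{\rm ss}\|\pi_{\bar T})\to0$. ∎

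### B.3 Corollary 9

We prove a statement that also covers the last claim of Theorem 13. Assume (5), and suppose that $\mu\in\mathcal P_2$ satisfies
$$F_T(\mu)\le F_T(\nu)+\tfrac c2W_2^2(\mu,\nu)+T\mathcal E\qquad\text{for all }\nu\in\mathcal P_2,$$
with $c\ge0$ and $\mathcal E<\infty$. We claim that $\mathrm{KL}(\mu\|\pi_T)\le(1+c/\alpha)\,\mathcal E$.

Taking $\nu=\pi_T$ shows that the divergence is finite, and settles the case $c=0$. We may also assume that the divergence is not zero.

Let $\nu_t$ be the law of (1) with $A=TI$, started from $\mu$, and put $G(t)=T\,\mathrm{KL}(\nu_t\|\pi_T)$. Since $\nabla^2f$ is bounded below, $\nu_t$ is the Wasserstein gradient flow of $F_T$ (Ambrosio et al., 2008, Section 11.2). This means that $G$ and $\nu_t$ are locally absolutely continuous on $[0,\infty)$, and that for almost every $t$ the metric speed satisfies
$$|\dot\nu_t|^2=-G'(t)=T^2\,\mathbb E_{\nu_t}\big|\nabla\log(\nu_t/\pi_T)\big|^2 .$$
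By (5), $-G'\ge2\alpha G$. So $G(t)\to0$, and while $G>0$ we have $|\dot\nu_t|\le-G'/\sqrt{2\alpha G}$. Integrating,
$$W_2(\mu,\nu_t)\le\sqrt{2/\alpha}\,\big(\sqrt{G(0)}-\sqrt{G(t)}\big).$$
Put $\vartheta=c/(c+\alpha)$ and choose $t$ with $G(t)=\vartheta^2G(0)$. The hypothesis with $\nu=\nu_t$ gives
$$G(0)\le\Big(\vartheta^2+\frac c\alpha(1-\vartheta)^2\Big)G(0)+T\mathcal E=\vartheta\,G(0)+T\mathcal E .$$
This is the claim. Corollary 9 is the case $c=m$. ∎

### B.4 Theorem 10

Dividing $f$ and $A$ by $T$, we may take $T=1$ and write $\pi=\pi_1$. Corollary 6 gives $C(f)\le1$ for convex $f$. For the lower bounds we may assume that $C(f)<\infty$.

Let $\mathcal L\varphi=\operatorname{tr}\nabla^2\varphi-\nabla f\cdot\nabla\varphi$. For a non-zero $\varphi\in C_c^\infty$, put
$$I_1=\mathbb E_\pi\|\nabla^2\varphi\|_F^2,\qquad I_2=\mathbb E_\pi(\mathcal L\varphi)^2 .$$
Both are positive. We first show that $C(f)\ge I_1/I_2$.

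Take $A=I+\varepsilon\nabla^2\varphi$ with $\varepsilon>0$ small. The generator of (1), applied to $(1+|x|^2)^{3/2}$, is at most $C-c|x|^2$ for some $c>0$. So there is a steady-state $\rho_\varepsilon\in\mathcal P_2$. We have
$$\delta(A)=\tfrac12\varepsilon^2\|\nabla^2\varphi\|_F^2+O(\varepsilon^3)$$
uniformly in $x$. Since $C(f)<\infty$, it follows that $\rho_\varepsilon\to\pi$ in total variation. Therefore
$$\mathbb E_{\rho_\varepsilon}\delta(A)=\tfrac12\varepsilon^2(I_1+o(1)).$$
Equation (2), applied to $\varphi$, gives $-\mathbb E_{\rho_\varepsilon}\mathcal L\varphi=\varepsilon(I_1+o(1))$. Now use the bound
$$\mathrm{KL}(\rho_\varepsilon\|\pi)\ge\mathbb E_{\rho_\varepsilon}h-\log\mathbb E_\pi e^h\qquad\text{with }h=-\varepsilon\,(I_1/I_2)\,\mathcal L\varphi .$$
As $\mathbb E_\pi\mathcal L\varphi=0$, this yields
$$\mathrm{KL}(\rho_\varepsilon\|\pi)\ge\tfrac12\varepsilon^2\big(I_1^2/I_2+o(1)\big).$$
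So $C(f)\ge I_1/I_2$.

The integrated Bochner formula reads
$$I_2=I_1+\mathbb E_\pi\big[\nabla\varphi^\top\nabla^2f\,\nabla\varphi\big].$$
Take $\varphi=\chi(x)\sin(k\,e\cdot x)$, with a bump function $\chi$ and a unit vector $e$. As $k\to\infty$, the quantity $I_1$ is of order $k^4$, while
$$I_2-I_1=\tfrac12k^2\,\mathbb E_\pi\big[\chi^2\,e^\top\nabla^2f\,e\big]+o(k^2).$$
Hence $C(f)\ge1$ for every $f$. If $f$ is not convex, choose $e$ and $\chi$ so that $e^\top\nabla^2f\,e<0$ on the support of $\chi$. Then $I_2<I_1$ for large $k$, and $C(f)>1$. ∎

### B.5 Theorems 13 and 17(ii)

Take $\psi$ from Lemma A1 for the law $\mu$. Write $W=W_2(\mu^s,\nu)$ and $W_0=W_2(\mu_0^s,\nu)$.

*Step 1: one update.* Let $\mu^+$ be the law of $x-\eta g$. The geometric time gives $\mu=(\mu_0+n\mu^+)/(n+1)$, that is, $\mu^+-\mu=(\mu-\mu_0)/n$. By Lemma A1(d),
$$\mathbb E\,\psi(x-\eta g)-\mathbb E\,\psi(x)\ge\frac{W^2-W_0^2}{2n}.$$
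In the stationary case both sides are zero.

Let $t$ be an independent random variable with density $2(1-t)$ on $[0,1]$. We expand $\psi$ by Taylor's formula with integral remainder, and use $\mathbb E[g\mid x]=\nabla f(x)$ and $\frac\eta2\mathbb E|g|^2=rT$. After dividing by $\eta$,
$$\mathbb E[\nabla f\cdot\nabla\psi]+\frac{W^2-W_0^2}{2\eta n}\le rT-\frac\eta2\,\mathbb E\big[g_v^\top\nabla^2U(v-t\eta g_v)\,g_v\big]. \tag{A3}$$

*Step 2: the remainder produces entropy.* The Hessian in (A3) is evaluated at a point that depends on $g$. We move this dependence into the Gaussian kernel. Put
$$\ell=\log\frac{\mathcal N_s(sZ+t\eta g_v)}{\mathcal N_s(sZ)}=-\frac{t\eta\,g_v\cdot Z}{s}-\frac{t^2\eta^2|g_v|^2}{2s^2}.$$
Lemma A1(a), with the substitution $v'=v+sZ$, gives
$$\mathbb E\big[g_v^\top\nabla^2U(v-t\eta g_v)\,g_v\big]\ge\mathbb E\big[g_v^\top M(v+sZ)\,g_v\;e^\ell\big].$$

Conditionally on $(x,Z)$, the matrix $M(v+sZ)$ is fixed and $g_v$ has second moment $S_{vv}(x)$. So we can apply Lemma A2 conditionally, to the matrix $\frac\eta{2T}M(v+sZ)$ and with $q=g_v^\top S_{vv}^{-1}g_v$. The variable $q\ell$ is integrable, because $\mathbb Eq=r$ and $\mathbb E[q|g_v|^2]<\infty$. Since $Z$ is centered and independent of $(x,g,t)$, and $\mathbb Et^2=1/6$,
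$$\mathbb E[q\ell]=-\frac{\eta^2}{12s^2}\,\mathbb E\big[q\,|g_v|^2\big]=-\frac{\eta Kr^2T}{6s^2}.$$
We also have $\mathbb E\log\det(\frac\eta{2T}S_{vv})=-\Delta_\eta$. With Lemma A1(b), we obtain
$$\frac\eta2\,\mathbb E\big[g_v^\top\nabla^2U(v-t\eta g_v)\,g_v\big]\ge T\Big(r-\Delta_\eta+H(\nu_v)-H(\mu_v^s)-\frac{\eta Kr^2T}{6s^2}\Big). \tag{A4}$$

*Step 3: the energy.* Lemma A1(c) gives
$$\mathbb E[\nabla f\cdot\nabla\psi]\ge\mathbb E_\mu f-\mathbb E_\nu f-mW^2-ms^2r .$$
By the heat equation, $\mathbb E_{\mu^s}f\le\mathbb E_\mu f+\frac12s^2\sup\operatorname{tr}\nabla_v^2f$. Therefore
$$\mathbb E[\nabla f\cdot\nabla\psi]\ge\mathbb E_{\mu^s}f-\mathbb E_\nu f-mW^2-\tfrac12\Lambda s^2. \tag{A5}$$

Substituting (A4) and (A5) in (A3),
$$F_T^V(\mu^s)\le F_T^V(\nu)+mW^2+\frac{W_0^2-W^2}{2\eta n}+T\Big(\Delta_\eta+\frac{\Lambda s^2}{2T}+\frac{\eta Kr^2T}{6s^2}\Big).$$
For $s^2=rT\sqrt{\eta K/(3\Lambda)}$, the last two terms in the bracket add up to $r\sqrt{\eta\Lambda K/3}$. This proves Theorem 17(ii), and (7) is the case $r=d$. Taking $m=0$ and $\nu=\pi_T$ gives (8). The last claim of Theorem 13 follows from Appendix B.3 with $c=2m$. ∎

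### B.6 Lemma 15

Take the $2d$ losses $\eta f^\varepsilon(x)\pm\sqrt{d\lambda_i}\,x_i$, with $f^\varepsilon$ from (A2). The update is
$$x\mapsto x-\eta^2\nabla f^\varepsilon(x)-\eta\xi,$$
where $\xi$ is bounded, centered and has covariance $D$. The chain is Feller, and its drift on $(1+|x|^2)^{3/2}$ is at most $\eta^2(C-c|x|^2)$. So it has a stationary distribution $\mu\in\mathcal P_2$.

Fix $\varepsilon$ and let $\eta\to0$. We have $S=D+O(\eta^2)$ uniformly in $x$, and we may take $\Lambda=\eta d/\varepsilon$. Hence $\Delta_\eta\to\Delta$, $K=O(1)$, $\eta\Lambda K\to0$ and $s\to0$. Moreover $T/\eta\to\operatorname{tr}D/(2d)$, so $\pi_T$ converges to the Gibbs distribution $\pi^*$ of $f^\varepsilon$ at this temperature.

By (8), $\mathrm{KL}(\mu^s\|\pi_T)$ is bounded, so the laws $\mu^s$ and $\mu$ are tight. For $\varphi\in C_c^\infty$, stationarity and Taylor's formula give
$$\mathbb E_\mu\big[\tfrac12D:\nabla^2\varphi-\nabla f^\varepsilon\cdot\nabla\varphi\big]=O(\eta).$$
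Every weak limit therefore solves (2) for $f^\varepsilon$ with $A=D/2$. This equation has constant non-degenerate diffusion and bounded drift, so it has only one probability solution (Bogachev et al., 2015, Chapter 4). That solution is the product distribution $\rho$ of Appendix B.2.

By joint lower semi-continuity, $\liminf\mathrm{KL}(\mu^s\|\pi_T)\ge\mathrm{KL}(\rho\|\pi^*)$. By Appendix B.2, this exceeds $\Delta-\varepsilon'$ when $\varepsilon$ is small. ∎

### B.7 Theorem 16

We may assume that $\mathbb E\,\delta(A/T)<\infty$. Write $z=(x,p)$ and $X=(p,-\nabla f-\gamma p)$. The generator of (9) is
$$\mathcal G=X\cdot\nabla+\gamma A:\nabla_p^2 .$$
The cutoff argument of Appendix B.1 gives $\mathbb E_\varrho\,\mathcal G\varphi=0$ for each test function in Step 1.

*Step 1: reduction to (1).* Let $\Theta(x)=\mathbb E[pp^\top\mid x]$. For $\zeta\in C_c^\infty(\mathbb R^d)$,
$$\mathcal G\big(p\cdot\nabla\zeta(x)+\gamma\,\zeta(x)\big)=p^\top\nabla^2\zeta\,p-\nabla f\cdot\nabla\zeta .$$
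So $\rho^{\rm ss}$ is a steady-state of (1) with $\Theta$ in place of $A$. Next, $\mathcal G(f+\frac12|p|^2)=\gamma(\operatorname{tr}A-|p|^2)$, which gives
$$\mathbb E\operatorname{tr}\Theta=\mathbb E\operatorname{tr}A. \tag{A6}$$

*Step 2: entropy balance.* The density solves $\mathcal G^*\varrho=0$ pointwise, where
$$\mathcal G^*w=-X\cdot\nabla w+\gamma d\,w+\gamma A:\nabla_p^2w .$$
Let $h$ be a $C^2$ function on $[0,\infty)$ with $h(0)=h'(0)=0$. Suppose that $h''$ has compact support in $(0,\infty)$ and $0\le h''(a)\le1/a$. Then $0\le h(a)\le C_h\,a$ and $0\le ah'(a)-h(a)\le a$. The chain rule gives
$$\gamma\,h''(\varrho)\,\nabla_p\varrho^\top A\,\nabla_p\varrho=\mathcal G^*\big(h(\varrho)\big)+\gamma d\,\big(\varrho\,h'(\varrho)-h(\varrho)\big).$$

Integrate this against a cutoff $\chi_R(z)=\chi(z/R)$, with $0\le\chi\le1$ and $\chi=1$ on the unit ball. The first term on the right contributes $\int h(\varrho)\,\mathcal G\chi_R$. This tends to zero as $R\to\infty$, because $|\mathcal G\chi_R|\le C(1+\operatorname{tr}A)\mathbf 1_{|z|\ge R}$. The second term contributes at most $\gamma d$. Letting $R\to\infty$, and then $h''(a)\uparrow1/a$, we obtain
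$$\int_{\varrho>0}\frac{\nabla_p\varrho^\top A\,\nabla_p\varrho}{\varrho}\;dx\,dp\le d. \tag{A7}$$

*Step 3: comparison of determinants.* Let $\varrho_x$ be the conditional density of $p$ given $x$. The logarithmic Sobolev inequality of Gross (1975) for $\mathcal N(0,A(x))$ can be written as
$$H(\varrho_x)\ge\frac12\log\det\big(2\pi eA(x)\big)+\frac12\Big(d-\int\frac{\nabla\varrho_x^\top A(x)\nabla\varrho_x}{\varrho_x}\,dp\Big).$$
Here $\pi$ is the numerical constant. Gaussians maximize entropy for a given second moment, so $H(\varrho_x)\le\frac12\log\det(2\pi e\,\Theta(x))$. Averaging over $x$ and using (A7),
$$\tfrac12\,\mathbb E\log\det(2\pi eA)\le\mathbb E\,H(\varrho_x)\le\tfrac12\,\mathbb E\log\det(2\pi e\,\Theta). \tag{A8}$$

By (A6) and (A8), $\mathbb E\,\delta(\Theta/T)\le\mathbb E\,\delta(A/T)$. Theorem 5 and its corollaries, applied with $\Theta$, now give the first claim. The same two relations give
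$$\mathbb E\,\mathrm{KL}\big(\varrho_x\,\|\,\mathcal N(0,TI)\big)\le\tfrac12\,\mathbb E\,\delta(A/T),$$
and (10) follows from the chain rule for the KL-divergence.

For sharpness, take the loss (A2). The steady-state of (9) is the product of the steady-state in Appendix B.2 and $\mathcal N(0,A)$. The second factor contributes exactly $\frac12\delta(A/T)$. ∎

### B.8 Corollary 18

In (11), take $m=0$ and $\nu_v\propto e^{-f(\cdot,y_0)/T}$. Then
$$F_T^V(\nu)=-T\log\int e^{-f(v,y_0)/T}\,dv,$$
and optimizing over $y_0$ gives (12).

For sharpness, take the loss (A2) in an eigenbasis of $A$. The steady-state has $y=0$, which also attains the supremum in (12). The difference between that supremum and $-F^V_T(\rho^{\rm ss})/T$ is the KL-divergence of Appendix B.2 in dimension $r$. It tends to $\Delta_V$ as $\varepsilon\to0$.

For (13), let $Z^{\rm prof}$ be the normalizing constant of $\pi^{\rm prof}$. Since $f(v,y)\ge\min_{y'}f(v,y')$,
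$$F_T^V(\rho^{\rm ss})/T\ge\mathrm{KL}(\rho_v^{\rm ss}\|\pi^{\rm prof})-\log Z^{\rm prof}.$$
Let $(v^*,y^*)$ minimize $f$, with value $f^*$. Then
$$\min_yf(v,y)\ge f^*+\tfrac\lambda2|v-v^*|^2,\qquad f(v,y^*)\le f^*+\tfrac L2|v-v^*|^2 .$$
Comparing the two Gaussian integrals gives $Z^{\rm prof}\le(L/\lambda)^{r/2}\int e^{-f(v,y^*)/T}dv$. Together with (12), this proves (13). ∎
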